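# A Short Proof of Asymptotic Normality for Covariance Estimators given Poisson Samples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A stationary random field with mean zero is observed at the points of an independent Poisson process in a growing convex set. We give an elementary proof of Karr's theorems on consistency and asymptotic normality of the kernel estimator of its covariance function. One differential inequality replaces the cumulant expansions and blocking arguments of earlier proofs. The estimator is asymptotically normal about its conditional mean given the field if the cumulant functions through order eight are integrable, or if the field is strictly stationary and ergodic with a finite fourth moment. Under the integrability conditions of Karr's consistency theorem it may be centered at its mean, and under further smoothness and bandwidth conditions at the true covariance. Examples show that the original normality statement needs these integrability and bandwidth conditions added.

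KEY WORDS AND PHRASES: random field, Poisson samples, kernel covariance estimator, central limit theorem, Mecke formula

AMS SUBJECT CLASSIFICATIONS: 60F05, 60G55, 60G60, 62M09

## 1. Introduction

This paper gives a short proof of the main results of Karr (1985), his Theorems (4.3) and (4.16), on mean square consistency and asymptotic normality of a covariance estimator. References to Karr's numbering are to the technical report.

The following assumptions hold throughout. The field $Y$ on $\mathbb R^d$ is real-valued, measurable and continuous in probability. It has mean zero, and its moments through order four are finite and translation invariant. Its covariance function is $R(x)=E[Y(0)Y(x)]$. The Poisson process $N$ has constant intensity $\nu>0$ and is independent of $Y$. Observation takes place in a compact convex set $K$, with volume $\lambda(K)$ and inradius $\delta(K)$. Given a bounded, even probability density $w$ and a bandwidth $\alpha=\alpha_K$, put $w_K(x)=\alpha^{-d}w(x/\alpha)$. The estimator is

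$$\hat R(x)=\frac1{\nu^2\lambda(K)}\sum_{s\ne t}w_K(x-s+t)Y(s)Y(t),\tag{1.1}$$

where the sum is over ordered pairs of points of $N$ in $K$. Limits are taken along any sequence for which

$$\delta(K)\to\infty,\qquad \alpha\to0,\qquad n:=\lambda(K)\alpha^d\to\infty .$$

We also use the conditional mean

$$\tilde R(x)=E[\hat R(x)\mid Y]=\frac1{\lambda(K)}\int_K\int_K w_K(x-s+t)Y(s)Y(t)\,ds\,dt.\tag{1.2}$$

The idea of the proof is to hold $Y$ fixed. Since $\alpha$ is small, the pairs that carry weight in (1.1) seldom share a point. The sum therefore has nearly the characteristic function it would have if the pairs themselves formed a Poisson process. That function is explicit, and its convergence requires only a law of large numbers for the field.

Karr's normality theorem assumes integrable cumulant functions of all orders, $R\in C^2$ and $\int|z|^2w(z)\,dz<\infty$. Using only the cumulants through order eight, we show that $\sqrt n(\hat R(x)-\tilde R(x))$ is asymptotically normal, and we determine exactly when a constant may replace $\tilde R(x)$. Read literally, the original statement, which centers at $R(x)$, needs correction. Its variance must be doubled at $x=0$, and we prove it with three conditions that it does not list:

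- the fourth-order condition of Karr's Theorem (4.3);
- the condition $n\alpha^4\to0$ of his Theorem (4.11);
- the edge condition $n/\delta(K)^2\to0$, which follows from the preceding one for balls and cubes when $d\le4$.

The statement is false if any one of the three is omitted.

Earlier proofs are of two kinds. Karr, following Masry (1983), computes the variance from the fourth-order moment measures of $N$. He then bounds the cumulants of the estimator, of every order, by the rules of Leonov/Shiryaev (1959). Li/Genton/Sherman (2008, Theorem 4) use blocking, assuming a strong mixing rate and a moment bound of order greater than two for the normalized estimator; see also Guan/Sherman/Calvin (2004). The present proof uses no higher cumulants of the estimator and no blocks, and the same two estimates yield both the variance and the limit law.

Several of its ideas have antecedents. Conditioning on $Y$ and expanding a Poisson exponent is Karr's own method for the sample mean, in his Proposition (3.8). Davydov/Tempelman (2022) obtain conditional central limit theorems for linear statistics of randomly sampled ergodic fields. Limit theorems for sparse pairs go back to Silverman/Brown (1978) and Jammalamadaka/Janson (1986). Our Lemma (2.2) is a weighted, characteristic function counterpart of a bound that Decreusefond/Schulte/Thäle (2016, Theorem 3.1) prove by Stein's method. The device of differentiating a transform and discarding the terms that overlap a given one is familiar from Tikhomirov (1980) and Janson (1990). None of these results is used below.

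Section 2 contains the lemma on Poisson pairs, and Section 3 deduces the two theorems. Section 4, on which the proofs do not depend, gives the counterexamples.

## 2. Sums over Poisson pairs

Let $\eta$ be the set of points of $N$ in $K$, and let $\mu(dt)=\nu\,dt$ on $K$. The only property of $N$ that we need is the Mecke formula (Last/Penrose, 2017, Theorem 4.4):

$$E\sum_{t_1,\dots,t_r\in\eta\ \text{distinct}}F(t_1,\dots,t_r;\eta\setminus\{t_1,\dots,t_r\})=\int E[F(t_1,\dots,t_r;\eta)]\,d\mu^r.\tag{2.1}$$

It holds for measurable $F\ge0$, and for complex $F$ whenever the two sides are finite for $|F|$.

**(2.2) LEMMA.** *Let $f\in L^2(\mu^2)$ be real and symmetric, and let $S=\sum_{\{s,t\}\subset\eta}f(s,t)$, summed over unordered pairs of distinct points. Put*

$$M=\tfrac12\int f\,d\mu^2,\qquad V=\tfrac12\int f^2\,d\mu^2,$$

$$D=\int\Big(\int|f(s,t)|\,\mu(dt)\Big)^2\mu(ds),\qquad L=\tfrac12\int f^2\min(1,|f|)\,d\mu^2 .$$

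*Then*

a) $E[S]=M$ *and* $V\le\operatorname{Var}S\le V+D$;

b) $\big|E[e^{i(S-M)}]-e^{-V/2}\big|\le D/2+L$.

PROOF. a) The mean is given by (2.1). Two pairs are equal, share one point or are disjoint. By (2.1) these cases contribute to $E[S^2]$, respectively, $V$, $\int(\int f(s,t)\mu(dt))^2\mu(ds)$ and $M^2$.

b) Put $g=e^{if}-1$, $\psi=\frac12\int g\,d\mu^2$ and $G(s)=\int|g(s,t)|\,\mu(dt)$. Then $\operatorname{Re}\psi\le0$ and $\int G^2d\mu\le D$. For $0\le\tau\le1$ let

$$P_\tau=\prod_{\{s,t\}\subset\eta}(1+\tau g(s,t)),\qquad\varphi(\tau)=E[P_\tau],$$

so that $\varphi(0)=1$ and $\varphi(1)=E[e^{iS}]$. Each factor is a convex combination of $1$ and $e^{if}$, and so lies in the unit disc. In particular $|dP_\tau/d\tau|\le N(K)^2$, and we may differentiate under the expectation. By (2.1),

$$\varphi'(\tau)=\frac12\iint g(s,t)\,E\Big[P_\tau\prod_{u\in\eta}(1+\tau g(s,u))(1+\tau g(t,u))\Big]\mu(ds)\mu(dt).$$

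For numbers in the unit disc, $|\prod z_j-1|\le\sum|z_j-1|$. Hence the expectation on the right differs from $\varphi(\tau)$ by at most $\tau(G(s)+G(t))$, and

$$|\varphi'(\tau)-\psi\varphi(\tau)|\le\tau\int G^2d\mu\le\tau D .$$

It follows that

$$|E[e^{iS}]-e^\psi|=\Big|\int_0^1e^{(1-\tau)\psi}\,(\varphi'(\tau)-\psi\varphi(\tau))\,d\tau\Big|\le D/2 .$$

Finally, $|e^{if}-1-if+f^2/2|\le f^2\min(1,|f|)$ gives $|\psi-iM+V/2|\le L$. The exponential function is 1-Lipschitz on the left half-plane, so $|e^{\psi-iM}-e^{-V/2}|\le L$. □

## 3. Estimation of the covariance function

Edge effects are measured by $\gamma(u)=\lambda(K\cap(K-u))/\lambda(K)$.

**(3.1) LEMMA.** *For each $u$, $\;0\le1-\gamma(u)\le d|u|/\delta(K)$.*

PROOF. We may assume that $K$ contains the ball of radius $\delta(K)$ about the origin and that $a=|u|/\delta(K)<1$. By convexity, $K$ contains both $(1-a)K$ and $(1-a)K+u$. Thus $\gamma(u)\ge(1-a)^d\ge1-da$. □

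Let $Q(x_1,x_2,x_3)$ be the joint cumulant of $Y(0),Y(x_1),Y(x_2),Y(x_3)$, and put

$$q(x)=E[Y(0)^2Y(x)^2]=Q(0,x,x)+2R(x)^2+R(0)^2,\tag{3.2}$$

$$\Gamma(x,y)=\nu^{-2}\Big(\int w^2\Big)\,q(x)\,[1(x=y)+1(x=-y)].\tag{3.3}$$

Convergence in probability together with convergence of $L^p$ norms implies convergence in $L^p$. Therefore $Y$ is continuous in $L^4$, and $R$ is continuous.

**(3.4) THEOREM.** a) *For each $x$,*

$$E[\hat R(x)]=\int w(z)R(x-\alpha z)\gamma(x-\alpha z)\,dz\to R(x).\tag{3.5}$$

b) *Suppose that*

$$\int|R(z)|\,dz<\infty,\qquad\sup_{x_1,x_2}\int|Q(z+x_1,z,x_2)|\,dz<\infty.\tag{3.6}$$

*Then $n\operatorname{Var}\tilde R(x)\to0$ and $n\operatorname{Cov}(\hat R(x),\hat R(y))\to\Gamma(x,y)$ for all $x,y$. In particular, $\hat R(x)\to R(x)$ in mean square.*

PROOF. Part a) follows from (1.2), Lemma (3.1) and dominated convergence.

For b), fix lags $x_1,\dots,x_p$ and real numbers $\theta_1,\dots,\theta_p$. For $y$ in the finite set $\{\pm x_1,\dots,\pm x_p\}$ let $c_y=\sum_j\theta_j[1(y=x_j)+1(y=-x_j)]$, and define

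$$h(u)=\sum_yc_y\,w\Big(\frac{u-y}\alpha\Big),\qquad f(s,t)=\frac{h(s-t)Y(s)Y(t)}{\nu^2\sqrt n}.\tag{3.7}$$

The function $h$ is even and uniformly bounded, and $\int|h|=O(\alpha^d)$. We apply Lemma (2.2) to $f$ conditionally on $Y$. In its notation,

$$S=\sqrt n\sum_j\theta_j\hat R(x_j),\qquad M=\sqrt n\sum_j\theta_j\tilde R(x_j).$$

We need two estimates, neither of which uses (3.6). The first comes from Hölder's inequality:

$$E[D]\le\frac{q(0)\lambda(K)}{\nu n}\Big(\int|h|\Big)^2=O(\alpha^d).\tag{3.8}$$

The second concerns $V$. Let

$$B(u)=\frac1{\lambda(K)}\int_KY(t)^2Y(t+u)^2\,dt,$$

and let $A(u)$ be the same expression with the integral restricted to $K\cap(K-u)$. Expanding $h^2$ gives

$$V=\frac1{2\nu^2}\sum_{y,y'}c_yc_{y'}\int w(z)\,w\Big(z+\frac{y-y'}\alpha\Big)A(y+\alpha z)\,dz .$$

Since $E[A(u)]\le q(0)$ and $w\in L^2$, the terms with $y\ne y'$ tend to zero in $L^1$. For the other terms we use

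$$E|A(u)-B(y)|\le q(0)(1-\gamma(u))+2\|Y(0)\|_4^3\,\|Y(u)-Y(y)\|_4 .$$

The right side is bounded, and it tends to zero when $u=y+\alpha z$ with $z$ fixed. By dominated convergence,

$$E|V-V^*|\to0,\qquad\text{where }V^*=\frac{\int w^2}{2\nu^2}\sum_yc_y^2B(y).\tag{3.9}$$

Because $E[B(y)]=q(y)=q(-y)$, we have $E[V^*]=\sigma^2:=\sum_{j,l}\theta_j\theta_l\Gamma(x_j,x_l)$.

Now assume (3.6). By (1.2), $\tilde R(x)$ is an average, with density $w_K(x-u)$, of the variables $\lambda(K)^{-1}\int_{K\cap(K-u)}Y(t)Y(t+u)\,dt$. Moreover,

$$\operatorname{Cov}\big(Y(0)Y(u),\,Y(z)Y(z+u)\big)=Q(z+u,z,u)+R(z)^2+R(z+u)R(z-u),$$

and the $L^1$ norm of this function of $z$ is bounded in $u$. Those variables therefore have variance $O(1/\lambda(K))$ uniformly in $u$, and so does their average. Thus $n\operatorname{Var}\tilde R(x)=O(\alpha^d)$ and $\operatorname{Var}M\to0$. By Lemma (2.2)a), (3.8) and (3.9),

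$$\operatorname{Var}S=E[\operatorname{Var}(S\mid Y)]+\operatorname{Var}M\to\sigma^2 .$$

Polarization gives the covariances. □

The same estimates give asymptotic normality. Write $Q^{(k)}(y_1,\dots,y_{k-1})$ for the joint cumulant of $Y(0),Y(y_1),\dots,Y(y_{k-1})$. The hypotheses of Karr's Theorem (4.16) imply condition (i) below.

**(3.10) THEOREM.** *Assume one of the following:*

(i) *the moments of $Y$ through order eight are finite and translation invariant, and $Q^{(k)}$ is integrable on $\mathbb R^{d(k-1)}$ for $2\le k\le8$;*

(ii) *$Y$ is strictly stationary and ergodic.*

*Then:*

a) *For all $x_1,\dots,x_p$,*

$$\big(\sqrt n\,[\hat R(x_j)-\tilde R(x_j)]\big)_{j\le p}\xrightarrow{d}N\big(0,(\Gamma(x_j,x_l))_{j,l\le p}\big).$$

b) *For constants $r_K$, $\;\sqrt n\,[\hat R(x)-r_K]\xrightarrow{d}N(0,\Gamma(x,x))$ if and only if $\sqrt n\,[\tilde R(x)-r_K]\to0$ in probability.*

c) *If (3.6) holds, then $\tilde R(x_j)$ may be replaced in a) by $E[\hat R(x_j)]$. It may be replaced by $R(x_j)$ if, in addition, $R\in C^2$, $\int|z|^2w(z)\,dz<\infty$ and*

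$$n\alpha^4\to0,\qquad n/\delta(K)^2\to0.\tag{3.11}$$

PROOF. We keep the notation of the preceding proof, and first verify the law of large numbers

$$E|B(y)-q(y)|\to0.\tag{3.12}$$

Put $Z(t)=Y(t)^2Y(t+y)^2$. Under (ii), apply to $Z$ the mean ergodic theorem (Krengel, 1985, Section 6.4): if $\gamma(u)\to1$ for every $u$, the averages over $K$ of an integrable, measurable, stationary ergodic field converge in $L^1$ to its mean.

Under (i), $Y$ is continuous in $L^8$, and uniformly so because $E[(Y(t+u)-Y(t))^8]$ does not depend on $t$. By Hölder's inequality its moment functions through order eight are bounded and uniformly continuous, and hence so are the $Q^{(k)}$. An integrable, uniformly continuous function vanishes at infinity. Now write $E[Z(0)Z(z)]$ as the sum, over partitions of its eight factors, of products of cumulants. The partitions in which no block joins a factor of $Z(0)$ to a factor of $Z(z)$ contribute $q(y)^2$. Every other product contains a cumulant whose argument tends to infinity with $z$. So the bounded function $\operatorname{Cov}(Z(0),Z(z))$ vanishes at infinity. Its average $\operatorname{Var}B(y)$ then tends to zero, which proves (3.12).

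By (3.9) and (3.12), $V\to\sigma^2$ in $L^1$. Under either hypothesis the variables $Y(t)^4$ are uniformly integrable, and hence so are the products $Y(s)^2Y(t)^2$. Since $h$ is bounded and $\int h^2=O(\alpha^d)$, there is a constant $C$ such that

$$E[L]\le C\sup_{s,t}E\big[Y(s)^2Y(t)^2\min(1,Cn^{-1/2}|Y(s)Y(t)|)\big]\to0 .$$

Lemma (2.2)b) and (3.8) now give

$$E\Big|E[e^{i(S-M)}\mid Y]-e^{-\sigma^2/2}\Big|\le\tfrac12E[D]+E[L]+\tfrac12E|V-\sigma^2|\to0.\tag{3.13}$$

As the $\theta_j$ are arbitrary, this proves a).

Since $\tilde R(x)$ is a function of $Y$, (3.13) also gives, for every real $\theta$,

$$E\big[e^{i\theta\sqrt n(\hat R(x)-r_K)}\big]=e^{-\theta^2\Gamma(x,x)/2}\,E\big[e^{i\theta\sqrt n(\tilde R(x)-r_K)}\big]+o(1).$$

Part b) follows by Lévy's continuity theorem.

The first assertion of c) holds because $n\operatorname{Var}\tilde R(x)\to0$. For the second, a bounded function $R\in C^2$ satisfies $|R(x+u)-R(x)-u\cdot\nabla R(x)|\le C_x|u|^2$ for all $u$. Since $w$ is even, (3.5) and Lemma (3.1) give

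$$E[\hat R(x)]-R(x)=O(\alpha^2)+O(1/\delta(K)),$$

which is $o(n^{-1/2})$ by (3.11). □

For $x\neq0$, $\Gamma(x,x)$ is the variance in Karr's (4.18). At $x=0$ it is twice that value, because each pair then enters (1.1) twice with the same weight. Note also that $n=(n\alpha^4)^{d/(d+4)}\lambda(K)^{4/(d+4)}$. Hence the first condition in (3.11) implies the second when $d\le4$ and $\lambda(K)=O(\delta(K)^d)$.

## 4. The conditions for centering

We show that neither condition in (3.11), nor the condition on $Q$ in (3.6), can be deleted from Theorem (3.10)c). Every example satisfies all the hypotheses listed in Karr's Theorem (4.16). The kernel $w$ is any bounded isotropic density with a finite second moment, and $c$ denotes a positive constant.

**(4.1) EXAMPLE.** Let $Y$ be Gaussian with $R(u)=e^{-|u|^2}$, and let $K=[0,\ell]^d$. Then (i) and (3.6) hold, so centering at $R(x)$ requires the bias to be $o(n^{-1/2})$.

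Take $d=1$, $x=0$ and $\alpha=\ell^{-1/6}$. Then $n/\delta(K)^2\to0$. But (3.5) gives $R(0)-E[\hat R(0)]\ge c\alpha^2$, and $n\alpha^4=\ell^{1/6}\to\infty$.

Take instead $d=5$, $x=(1,0,0,0,0)$ and $\alpha=\ell^{-4/7}$. Then $n=\ell^{15/7}$ and $n\alpha^4\to0$. Since $1-\gamma(u)\ge\min(1,|u_1|/\ell)$, (3.5) gives $R(x)-E[\hat R(x)]\ge c/\ell-O(\ell^{-8/7})$. But $\sqrt n/\ell\to\infty$.

**(4.2) EXAMPLE.** In this example $d=1$, all cumulant functions are integrable, $R\in C^2$ and (3.11) holds. Nevertheless no constants $r_K$ give $\sqrt n[\hat R(1)-r_K]\xrightarrow{d}N(0,\Gamma(1,1))$.

*Construction.* Let $\rho\ge0$ be a nonzero smooth function supported in $[0,1]$. For $j\ge1$ write $\varepsilon=2^{-j}$ and $\ell=\varepsilon^{-40}$. Let the $\xi_j$ be centered stationary Gaussian processes with covariance $(1-|u|)^+$, and the $W_j$ Gaussian white noises, all independent. Put

$$g_j(u)=\varepsilon^4\big[\rho(u/\varepsilon^6)+\rho((u-1)/\varepsilon^6)\big],\qquad U_j(u)=(1+\varepsilon\xi_j(u/\ell))^+,$$

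$$Y_j(t)=\int g_j(t-u)\,U_j(u)^{1/2}\,W_j(du),\qquad Y=\sum_jY_j .$$

We have $\|g_j\|_1=O(\varepsilon^{10})$, $\|g_j\|_2=O(\varepsilon^7)$ and $\|g_j'\|_2=O(\varepsilon)$. Hence the series converges in every $L^p$, $p<\infty$. Also $R=\sum_jE[U_j(0)]R_j$ belongs to $C^2$, where $R_j(y)=\int g_j(u)g_j(u+y)\,du$. By the Gaussian tail bound,

$$\|U_j(u)-1-\varepsilon\xi_j(u/\ell)\|_p=O(\varepsilon^m)\quad\text{for all finite }p,m.\tag{4.3}$$

*Cumulants.* Let $\kappa_k$ be the cumulant function of order $k$ of $U_j$. It is supported in a set of measure $O(\ell^{k-1})$. It is uniformly $O(1)$ for $k=1$, $O(\varepsilon^2)$ for $k=2$ and, by (4.3), $O(\varepsilon^m)$ for every $m$ when $k\ge3$.

Given $U_j$, the field $Y_j$ is centered Gaussian with covariance linear in $U_j$. Its odd cumulants therefore vanish. Its cumulant of order $2k$ is the sum, over pairings $\{s_1,t_1\},\dots,\{s_k,t_k\}$ of the arguments, of

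$$\int\operatorname{cum}(U_j(u_1),\dots,U_j(u_k))\prod_{a=1}^kg_j(s_a-u_a)\,g_j(t_a-u_a)\,du_a .$$

With one argument fixed, this has $L^1$ norm at most $\|g_j\|_1^{2k}\|\kappa_k\|_1$, which is $O(\varepsilon^2)$ for each $k$. Summing over $j$ shows that every cumulant function of $Y$ is integrable.

*Failure of centering.* Take $K=[0,\ell]$ and $\alpha=\varepsilon^9$, and let $j\to\infty$. Then $n=\varepsilon^{-31}$ and (3.11) holds.

Given $U=(U_1,U_2,\dots)$, the field $Y$ is Gaussian, with a covariance $\Lambda(s,t)$ that vanishes for $|s-t|>2$. By (1.2), $\ell\tilde R(1)$ is a quadratic form in $Y$ whose operator on $L^2(K)$ has norm at most one. Hence

$$E[\operatorname{Var}(\tilde R(1)\mid U)]\le2\ell^{-2}\int_K\int_KE[\Lambda(s,t)^2]\,ds\,dt=O(1/\ell)=o(1/n).$$

The conditional mean $E[\tilde R(1)\mid U]$ is a sum of independent terms, one for each component of $U$. The $j$th is $\int\pi(u)U_j(u)\,du$, where

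$$\pi(u)=\ell^{-1}\int_K\int_Kw_K(1-s+t)\,g_j(s-u)\,g_j(t-u)\,ds\,dt\ge0 .$$

Here $\int\pi=O(\varepsilon^{14})$, and for $0\le u\le\ell-2$ and large $j$,

$$\pi(u)=\ell^{-1}\int w(z)R_j(1-\alpha z)\,dz\ge c\,\varepsilon^{14}/\ell,$$

because $\alpha/\varepsilon^6\to0$. By (4.3), the $j$th term is within $o(n^{-1/2})$ in $L^1$ of a Gaussian variable that depends only on $\xi_j$ and has variance at least $c\,\varepsilon^{30}$.

Thus, up to an error tending to zero in probability, $\sqrt n\,\tilde R(1)$ is the sum of a Gaussian variable of variance at least $c/\varepsilon\to\infty$ and a variable independent of it. The criterion in Theorem (3.10)b) therefore fails for every choice of $r_K$.
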